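# How Much Envy Does Exploration Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the explore-and-exploit model of Ben-Porat, Gafni and Markovetzki, $N$ identical agents arrive one after another in each of $T$ rounds, and each of $K$ arms pays the same reward in $[0,1]$ throughout a round. Late agents profit from what early agents discover, which creates envy. We determine how much envy is needed for fast learning. Rewards are arbitrary, unknown and fixed in advance, and regret is measured per agent against the best fixed arm. The algorithm sees identities, knows the distribution of the arrival order, and must keep envy below a cap in every round with probability one.

Under uniform arrival with $N\ge3$, there is a sharp threshold at one unit of reward. Every cap below $1$ forces regret $\Omega(\sqrt{KT})$ for $T\ge K$, while a cap of exactly $1$ allows regret $O(K\log T)$. We then classify all arrival distributions, for fixed $N\ge2$ and $K\ge2$. The cap needed for logarithmic regret is $\Theta(\sqrt T)$ if some agent always arrives first. Failing that, it is $\Theta(\log\log T)$ if some agent is always among the first two. In every other case it lies between $1$ and $2$.

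## 1 Introduction

A recommendation system learns by giving different options to different users. If rewards stay fixed for a while, as travel times do over a short interval, one user's experience immediately improves the next recommendation. Users who return repeatedly can therefore accumulate very different rewards.

Ben-Porat, Gafni and Markovetzki [4] formalized this stability as *reward consistency*, and defined envy as the largest gap between cumulative rewards. They measure the envy that a given algorithm generates under three arrival mechanisms. They also design an algorithm with a hard envy cap, for two agents and two arms with known uniform rewards. Among their open directions is the tradeoff between envy and welfare for more agents, other rewards and other arrival functions.

We study this tradeoff with no distributional assumption on rewards. A system can always avoid envy by giving everyone the same arm, but it then faces an ordinary bandit problem and suffers regret of order $\sqrt T$. If envy is ignored, reward consistency reduces the regret to order $\log T$. How much envy does this improvement require?

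### 1.1 Our Contribution

Our first result concerns uniform arrival with at least three agents (Section 3). A cap of $1$, which amounts to envy-freeness up to one reward, allows regret $O(K\log T)$. Any smaller cap leaves the worst-case regret at the same order as a cap of zero.

Our second result covers every arrival distribution known to the algorithm (Section 4). The answer depends only on which orders are possible. Define the *depth* of an arrival function as the smallest $\kappa$ such that some agent is always among the first $\kappa$ to arrive. Fix $N$, $K$ and the arrival function. The optimal regret without a cap is $\Theta(\log T)$, and the cap needed to attain this order is as follows.

| Depth | Examples | Cap needed |
|---|---|---|
| $1$ | a fixed order | $\Theta(\sqrt T)$ |
| $2$ | uniform with $N=2$; the orders $123$ and $321$ | $\Theta(\log\log T)$ |
| $\ge3$ | uniform with $N\ge3$; the orders $1234$ and $4321$ | between $1$ and $2$ |

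At depth two we also determine the shape of the tradeoff. For a large constant cap $C$, the optimal regret is polynomial in $T$, with exponent $e^{-\Theta(C)}$.

Finally, Section 5 treats large populations. Under uniform arrival with $N\ge 3$, a cap of $11$ allows regret $O\big(\log K+\frac{K\log T}{N}\log(K\log T)\big)$. For large $T$, regret $\Omega(K\log T/N)$ is unavoidable even without a cap.

### 1.2 Related Work

The closest work is [4]. Its main bounds concern the expected envy of anonymous algorithms. We use the identity-aware algorithms and almost-sure caps of its Section 5. That section compares welfare with a Bayesian optimum, whereas our benchmark is the best fixed arm in hindsight.

In fair division, Benade et al. [5] minimize envy when each item's values are seen before it is allocated. Procaccia, Schiffer and Zhang [11] learn unknown values subject to envy-freeness in expectation. Lim, Tan and Soh [10] assign distinct stochastic arms to users so as to help the worst-off user. Our agents can share an arm, and our constraint is on realized rewards.

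In online learning, the minimax regret with one pull per round is $\Theta(\sqrt{KT})$ [2, 3]. Several simultaneous queries do not remove the $\sqrt T$ dependence [1]. Seeing something before acting can remove it. Bhaskara et al. [6] show this for free probes, with full information or stochastic rewards. Tao and Zheng [13] obtain a horizon-independent bound on alternating regret under full information. In our setting, every probe is some agent's reward and changes the envy.

Our learning subroutine is assembled from known ideas. It uses the log-barrier regularizer [9, 14], and repeats an arm more readily after a high reward. Bubeck, Li, Luo and Wei [8] used such a bias to cancel a variance term in path-length bounds; see also Zhang [15] on second-order path length. A related rule appears in Schlag's work on imitation [12]. Section 5 uses a hybrid regularizer, as in [7, 8]. Our contribution is the mechanisms that control envy, together with the matching lower bounds.

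## 2 Model

There are $N\ge2$ agents, $K\ge2$ arms and a known horizon of $T\ge2$ rounds. Each round has $N$ sessions, one per agent.

**Rewards.** Arm $u$ pays $f_t(u)\in[0,1]$ in every session of round $t$. The sequence $(f_t)$ is arbitrary and fixed in advance. By conditioning, our upper bounds also cover the random rewards of [4].

**Arrival order.** An arrival function has a set $S$ of possible orders. The order of each round is drawn from a distribution on $S$ that is known to the algorithm. This distribution may depend on the orders, pulls and received rewards of earlier rounds, but it gives each order in $S$ probability at least some fixed $\beta_0>0$. This covers every fixed distribution, as well as nudged arrival generated by a Mallows model. The depth is
$$\kappa=\min_{i\in[N]}\ \max_{\sigma\in S}\ (\text{position of } i \text{ in }\sigma).$$

**Algorithms.** In each session, a randomized algorithm sees who has arrived, pulls an arm for her, and observes her reward.

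**Envy and regret.** Let $R_i^t$ be the total reward of agent $i$ after round $t$, and let $\mathcal E^t=\max_{i,j}(R_i^t-R_j^t)$. An algorithm *has cap $C$* if, on every reward sequence, $\max_t\mathcal E^t\le C$ almost surely. Its *regret* is the supremum over reward sequences of
$$\max_u\sum_{t=1}^T f_t(u)-\frac1N\,\mathbb E\sum_{i=1}^N R_i^T .$$
We call a round *split* if two different arms are pulled in it.

### 2.1 Example

Suppose the cap is $1$, there are two agents, and their totals differ by $1$. The first pull of the round yields $1/2$. Any other arm might pay $0$ or $1$, and one of these outcomes would break the cap. The second agent must therefore copy the first, and this can go on forever.

Now add a third agent whose total lies between theirs. She is within $1/2$ of one of them. If these two arrive first, they can safely pull different arms. The remaining agent then chooses between two known rewards. This informed choice is what separates depth three from depth two.

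### 2.2 Information Exploitation

Our algorithms use a subroutine that we call a *sampler*, with parameters $\beta\in(0,1]$ and $\lambda\ge1$. In a round assigned to it, the sampler draws two arms $a,b$ independently from its current distribution. Write $x_t=f_t(a)$ and $y_t=f_t(b)$. The first agent pulls $a$. With probability $\beta e^{-\lambda x_t}$, the round is a *comparison*, in which $b$ is also pulled.

To make comparisons happen only for suitable arrivals, we use *requests*. After seeing $x_t$, the algorithm names an event about the first two arrivals that has probability $\beta'\ge\beta$. If the event occurs, it makes a comparison with probability $(\beta/\beta')e^{-\lambda x_t}$. Otherwise it makes none. Given the past, the order is independent of $(a,b)$, so comparisons have the required probability.

Define the *surplus* $s_t$ to be $y_t-x_t$ in a comparison and $0$ otherwise. Let $\mathbb E_t$ denote expectation given the earlier rounds, and put $v_t=\mathbb E_t(x_t-y_t)^2$. Since $x_t$ and $y_t$ are exchangeable,
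$$\mathbb E_t s_t=\frac\beta2\,\mathbb E_t\big[(e^{-\lambda x_t}-e^{-\lambda y_t})(y_t-x_t)\big]\ge\frac{\beta e^{-\lambda}}2\,v_t\ge0. \tag{1}$$
A quarter of this surplus pays for learning.

**Lemma 1.** *Let $A=5K\ln T/\beta^2$. There is a sampler with the following property. Suppose it is used on a set $I$ of rounds, where whether $t\in I$ is decided before round $t$. Then for every arm $u$,*
$$\mathbb E\sum_{t\in I}\big(f_t(u)-x_t\big)\le\frac14\,\mathbb E\sum_{t\in I}s_t+Ae^{2\lambda}\Pr(I\neq\emptyset).$$

The proof is in Appendix A. Define the *midpoint total*
$$Y^t=\sum_{\tau\le t}\Big(x_\tau+\frac{s_\tau}2\Big).$$
It grows by $(x_t+y_t)/2$ in a comparison and by $x_t$ otherwise. If a single sampler with $\lambda=1$ is used throughout, then Lemma 1 and (1) give
$$\max_u\sum_t f_t(u)-\mathbb E\,Y^T\le e^2A. \tag{2}$$
It therefore suffices to keep all agents close to one another and not far below $Y^t$.

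## 3 Uniform Arrival

### 3.1 Upper Bound

**Theorem 1.** *Under uniform arrival with $N\ge3$, there is an algorithm with cap $1$ and regret $O(K\ln T)$. The hidden constant is absolute.*

Divide the agents into three teams whose sizes differ by at most one. Teammates always pull the same arm, so each team has a single total. For any two distinct teams, the first agent belongs to one specified team and the second agent to the other with probability at least $1/12$. Indeed, for $N=3n$, $3n+1$ and $3n+2$, this probability is at least $\frac19$, $\frac{n}{3(3n+1)}$ and $\frac{n(n+1)}{(3n+2)(3n+1)}$, respectively. We use one sampler with $\beta=1/12$ and $\lambda=1$.

**Algorithm 1 (one round).**

1. Call the teams *rich*, *middle* and *poor*, with totals $\rho_1\ge\rho_2\ge\rho_3$.
2. Pull $a$ for the first agent, observe $x$, and set $\mu=\max\{x,1-x\}$.
3. If $\rho_1-\rho_2\le\mu$, the *scouts* are the rich and middle teams. Otherwise they are the middle and poor teams.
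4. The *opener* is the richer scout if $x\le1/2$, and the poorer scout otherwise. Request that the first agent belongs to the opener and the second to the other scout.
5. If there is no comparison, everyone pulls $a$. In a comparison, the opener pulls $a$ and the other scout pulls $b$. The remaining team pulls the better of these arms if it is the poor team, and the worse if it is the rich team.

Step 5 is feasible because both rewards are known after the second session.

**Lemma 2.** *In every execution and after every round $t$, we have $\rho_1-\rho_3\le1$ and $\rho_2+\rho_3\ge2Y^t$.*

*Proof.* We use induction on $t$. A round without a comparison adds $x$ to every total and to $Y$, so consider a comparison. Put $\delta=|x-y|$ and note that $\delta\le\mu$.

The gap $g$ between the scouts is at most $\mu$. This is immediate if $\rho_1-\rho_2\le\mu$. Otherwise $g=\rho_2-\rho_3<1-\mu\le\mu$. If $x\le1/2$, their new signed gap is $g+x-y$, where $g+x\in[0,1]$. If $x>1/2$, it is $g-x+y$, where $g-x\in[-1,0]$. In both cases it lies in $[-1,1]$.

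Suppose the remaining team is the poor one. It gets the better arm, so each scout's lead over it stays the same or falls by $\delta$. These leads were in $[0,1]$, so they are now in $[-1,1]$. Moreover, every two teams together receive at least $x+y$. Hence the sum of the two smallest totals grows by at least $x+y$.

Suppose instead that the remaining team is the rich one. It gets the worse arm, so its lead over each scout stays the same or falls by $\delta$. These leads were in $(\mu,1]$, so they remain in $(0,1]$. The scouts are therefore still the two poorest teams, and their sum grows by exactly $x+y$.

Since $2Y$ grows by $x+y$, the induction is complete. ∎

*Proof of Theorem 1.* Lemma 2 gives the cap and shows that every agent ends with at least $Y^T-1/2$. Now apply (2). ∎

### 3.2 Lower Bound

Neither the cap nor the dependence on $T$ can be improved.

**Proposition 1.** *The following hold under every arrival function.*

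*(a) An algorithm with cap $C<1$ has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$.*

*(b) Every algorithm has regret at least $\min\big\{\frac{\sqrt T}2,\ \frac{K-1}{4N}\big\lfloor\log_5(T/\lceil\sqrt T\rceil)\big\rfloor\big\}$.*

*Proof.* (a) Suppose that on some $\{0,1\}$-valued sequence a round is split with positive probability. Then there are $t$ and $a\ne b$ such that the following event has positive probability: $t$ is the first split round, it begins with $a$, and $b$ is the first other arm pulled in it. Replacing $f_t(b)$ by $1-f_t(a)$ does not affect this event, and makes $\mathcal E^t=1$ on it. This contradicts the cap.

On binary sequences, the algorithm is thus an ordinary bandit algorithm with one pull per round. Every such algorithm has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ on some binary sequence [3, Theorem 5.1].

(b) Assume the regret is below $\sqrt T/2$. In the *base sequence*, arm $1$ always pays $1/2$ and the others pay $0$. Fix $u\ne1$ and an integer $n$ with $\sqrt T\le n\le T/5$. Let $\pi$ be the probability that $u$ is pulled during rounds $n+1,\dots,5n$ of the base sequence.

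Modify the sequence so that $u$ pays $1$ in these rounds and all arms pay $0$ afterwards. Up to round $5n$, the two executions agree until $u$ is pulled in this window. On the modified sequence, the expected average total is therefore at most $(1-\pi)\frac{5n}2+\pi\frac{9n}2$. Arm $u$ earns $4n$, so our assumption forces $\pi\ge1/2$.

Apply this to every $u\neq1$ and to the disjoint windows given by $n=5^j\lceil\sqrt T\rceil$. On the base sequence, each such pull adds $1/(2N)$ to the regret, which gives the bound. ∎

## 4 General Arrival

**Theorem 2.** *Fix $N\ge2$, $K\ge2$ and an arrival function of depth $\kappa$. Let*
$$C_\kappa(T)=\begin{cases}\sqrt T&\kappa=1,\\ \ln\ln T&\kappa=2,\\ 1&\kappa\ge3.\end{cases}$$
*As $T\to\infty$, regret $O(\ln T)$ is achievable with cap $O(C_\kappa(T))$, and with cap $2$ if $\kappa\ge3$. Conversely, regret $(\ln T)^{O(1)}$ requires cap $\Omega(C_\kappa(T))$.*

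The theorem follows from Proposition 1(a) and the four propositions below. Unless stated otherwise, we set $\beta=\beta_0$ and $A=5K\ln T/\beta^2$. We may then request the first two arrivals of any order in $S$.

### 4.1 Depth at Least Three

**Proposition 2.** *If $\kappa\ge3$, there is an algorithm with cap $2$ and regret at most $e^2A+3/2$.*

*Proof.* Join two agents by an edge if they are the first two in some order of $S$. Since $\kappa\ge3$, no agent lies on every edge. The graph therefore contains two disjoint edges or a triangle. Indeed, suppose every two edges meet and $\{1,2\}$ is an edge. An edge avoiding $1$ is, after renaming, $\{2,3\}$. An edge avoiding $2$ must then be $\{1,3\}$.

We control the three or four agents of this subgraph. Every other agent gets the same arm as agent $1$. We use one sampler with $\lambda=1$, and everyone pulls $a$ when there is no comparison. By (2), it suffices to maintain $\mathcal E^t\le2$ and $R_i^t\ge Y^t-3/2$.

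*A triangle.* Run Algorithm 1 on its three agents with $\mu=1$. Request that the scouts arrive first, in whichever order $S$ permits, and let the first of them be the opener. If $\rho_1-\rho_3\le2$, the scouts differ by at most $1$ before a comparison, and hence by at most $2$ after it. The rest of the proof of Lemma 2 applies with leads bounded by $2$. Thus $\rho_1-\rho_3\le2$ and $\rho_2+\rho_3\ge2Y^t$ always hold, so $\rho_3\ge Y^t-1$.

*Two disjoint edges.* Call them the couples $\{1,2\}$ and $\{3,4\}$, and put $z_i=R_i^t-Y^t$. A comparison with $|x-y|=\delta$ moves each $z_i$ by $\pm\delta/2$. Let $g,g'$ be the absolute gaps within the couples, and let $h,h'$ be the sums of $z_i$ over the couples. We maintain
$$g+g'\le2,\qquad |h|\le1,\qquad |h'|\le1. \tag{3}$$

Request that the couple with the smaller gap arrives first; say $g\le g'$. In a comparison its members pull $a$ and $b$. This leaves $h$ unchanged and raises $g$ by at most $\delta$. The other couple is treated as follows.

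- If $g'\ge\delta/2$, its poorer member gets the better arm and its richer member the worse. Then $h'$ is unchanged and the gap becomes $|g'-\delta|$.
- If $g'<\delta/2$, both get the better arm when $h'\le0$ and the worse arm otherwise. Then the gap is unchanged and $|h'|\le1$ persists.

If $g'\ge\delta$, the sum of the gaps does not grow. If $g'<\delta$, the second gap ends at no more than $\delta-g'$, so the sum is at most $(g+\delta)+(\delta-g')\le2$. This proves (3).

By (3), envy within a couple is at most $2$, and envy across couples is at most $(g+g'+|h|+|h'|)/2\le2$. Also $z_i\ge-3/2$. ∎

### 4.2 Depth Two: Upper Bound

At depth two, some agent never chooses between two known rewards, so a gap can be corrected only in expectation. We make the correction stronger as the gap grows.

**Proposition 3.** *If $\kappa\ge2$ and $C\ge32$, there is an algorithm with cap $C$ and regret at most $C+Ae^{2\lambda}$, where*
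$$\lambda=\max\Big\{1,\ \frac{4\ln A}{C},\ 2^{-C/16}\ln T\Big\}.$$
*In particular, $C=32\ln A$ gives $\lambda=1$ and regret $O(A)$.*

*Proof.* **Step 1: The algorithm.** Two different agents can arrive first. Divide all agents into two teams that separate these two. Teammates always pull the same arm. Let $D_t$ be the absolute gap between the teams after round $t$.

Put $m=\lfloor C/16\rfloor$ and $\lambda_k=2^k\lambda$. Let $d_0=0$, and let $d_k=C/2+8(k-1)$ for $k\ge1$. Round $t$ has *level* $k<m$ if $d_k\le D_{t-1}<d_{k+1}$, and level $m$ if $D_{t-1}\ge d_m$.

Each level $k<m$ has its own sampler, with parameter $\lambda_k$. In a round of that level, request that the first agent belongs to the leading team, breaking ties in a fixed way. In a comparison, the leading team pulls $a$ and the trailing team pulls $b$. Otherwise everyone pulls $a$.

At level $m$ everyone pulls arm $1$, and we set $x_t=f_t(1)$ and $s_t=0$. Hence $D_t\le d_m+1\le C$ always.

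**Step 2: Overtaking.** We have $D_t=|D_{t-1}-s_t|$. Let
$$W_t=\sum_{\tau\le t}(s_\tau-D_{\tau-1})_+$$
be the total margin by which the trailing team has overtaken the leader. The larger of the two totals equals $\sum_{\tau\le t}x_\tau+W_t$. Also, $D_t-D_{t-1}=-s_t+2(W_t-W_{t-1})$. Therefore
$$\min_iR_i^T\ge\sum_t x_t+W_T-C,\qquad \sum_ts_t\le2W_T. \tag{4}$$

**Step 3: High levels are rare relative to $W_T$.** Let $h:\mathbb R\to\mathbb R$ be continuous with $h(0)=0$. Give it slope $\lambda$ on $(-\infty,d_1+1]$ and slope $\lambda_k$ on $[d_k+1,d_{k+1}+1]$ for $k\ge1$. Define $H(z)=\int_0^ze^{h(w)}\,dw$.

Consider a round of level $k<m$ that starts with gap $D$. The slope of $h$ is at most $\lambda_k$ up to $D+1$. So for $\delta\in[0,1]$,
$$H(D+\delta)-H(D)\le e^{\lambda_k\delta}\big(H(D)-H(D-\delta)\big).$$
Condition on the unordered pair $\{x_t,y_t\}$, and let $\delta=|x_t-y_t|$. If $\delta>0$, the outcome $s_t=\delta$ is exactly $e^{\lambda_k\delta}$ times as likely as $s_t=-\delta$. Hence $\mathbb E_tH(D-s_t)\le H(D)$.

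For $z\in[-1,0]$ we have $H(|z|)-H(z)\le2e^\lambda|z|$. It follows that $H(D_t)-2e^\lambda W_t$ is a supermartingale starting at $0$.

For $k\ge1$, the slope of $h$ on $[d_k-7,d_k-1]$ is $\lambda_k/2$. Also $\lambda(C/2-8)\ge\lambda C/4\ge\ln A$. Thus
$$H(d_k)\ge e^{h(d_k-1)}\ge e^{\lambda(C/2-7)+3\lambda_k}\ge Ae^{\lambda+3\lambda_k}.$$
Let $P_k$ be the probability that the gap ever reaches $d_k$. Optional stopping gives
$$P_k\le\frac{2e^{-3\lambda_k}}A\,\mathbb E W_T\qquad(k\ge1). \tag{5}$$

**Step 4: Summing over levels.** Apply Lemma 1 to each level $k<m$. Level $m$ costs at most $TP_m\le Ae^{2\lambda_m}P_m$, since $2\lambda_m\ge\ln T$. By (4) and (5), the regret is at most
$$C-\mathbb EW_T+\tfrac12\mathbb EW_T+Ae^{2\lambda}+2\,\mathbb EW_T\sum_{k\ge1}e^{-\lambda_k}.$$
The last sum is at most $\sum_{k\ge1}e^{-2^k}<1/4$, which proves the bound. ∎

### 4.3 Depth Two: Lower Bound

An algorithm with low regret must keep splitting rounds. A reward sequence that anticipates a split can use it to favor the agent who never makes an informed choice. Each such trap raises the time scale only to a fixed power, so order $\ln\ln T$ traps fit within the horizon.

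**Proposition 4.** *Let $\kappa\le2$ and $J=\lfloor3(N-1)C\rfloor+1$. Every algorithm with cap $C$ has regret at least*
$$T^{8^{-J}}-200NK-1.$$
*This remains true if, on each reward sequence, the cap may fail with probability less than $1/T$.*

*Proof.* Let $c$ be an agent who is always among the first two, and put $\Psi^t=\sum_i(R_c^t-R_i^t)$. Let $\mathcal R\ge0$ be the regret of the algorithm. Set $M_0=\lceil\mathcal R\rceil+200NK$ and $M_{j+1}=M_j^8$.

We claim that whenever $M_j\le T$, there is a reward prefix of some length $L\le M_j$ for which
$$\Pr(\Psi^L\ge j/3)\ge1/M_j. \tag{6}$$
This suffices. If $M_J\le T$, then with probability at least $1/T$ we have $\Psi^L>(N-1)C$, and hence $\mathcal E^L>C$. So $M_0^{8^J}=M_J>T$, which gives the stated bound.

The empty prefix satisfies (6) for $j=0$. Suppose that a prefix satisfies it for $j$ and that $M_{j+1}\le T$. Write $M=M_j$, and let $F$ be the event in (6).

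**Step 1: A random continuation.** Put $n=M^6$ and $\varepsilon=1/(8\sqrt n)$. Choose $u^*\in\{1,2\}$ uniformly. Append $n$ independent rounds, in each of which:

- with probability $1/2-\varepsilon$, all arms pay $1/3$;
- with probability $1/2-\varepsilon$, all arms pay $2/3$;
- with probability $2\varepsilon$, arm $u^*$ pays $2/3$ and the others pay $1/3$.

All later rewards are $0$. After the prefix, no agent ever receives more than $u^*$ pays. Thus a loss on $F$ cannot be offset by a gain outside $F$.

**Step 2: The algorithm must split a round.** We show that, given $F$, one of the $n$ rounds is split with probability at least $1/8$. Suppose otherwise, and condition on $F$.

Consider the one-pull policy that simulates the algorithm and the arrivals until the first attempted split, and pulls arm $1$ in all later rounds. The KL divergence between its transcripts under $u^*=1$ and $u^*=2$ is at most
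$$n\cdot2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16n\varepsilon^2=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over $u^*$, the policy misses $u^*$ in at least $n/2$ rounds with probability at least $1/4$.

The first sessions of the algorithm therefore miss $u^*$ at least $n/2$ times with probability at least $1/8$. The first pull of a round is chosen independently of that round's rewards, so each miss costs $2\varepsilon/3$ in expectation. Given $F$, the expected total loss against $u^*$ is at least $\frac n{16}\cdot\frac{2\varepsilon}3=\frac{\sqrt n}{192}$.

The prefix contributes at least $-L$ to the regret. Since $M\ge400N$,
$$\mathcal R\ge\Pr(F)\frac{\sqrt n}{192N}-L\ge\frac{M^2}{192N}-M>M.$$
This contradicts $M\ge\mathcal R$.

**Step 3: Setting a trap.** Fix a realization of the continuation for which, with probability at least $1/(8M)$, the event $F$ occurs and one of the $n$ rounds is split. Classify these executions by the first split round $t$ after the prefix, the first arm $a$ of that round, and whether $c$ pulls $a$ in it. There are at most $2Kn$ classes, so one has probability at least $1/(16KnM)\ge M^{-8}$.

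End the new prefix at this round $t$, keeping $f_t(a)$ unchanged. If $c$ pulls $a$ in the chosen class, let every other arm pay $f_t(a)-1/3$ in round $t$. Otherwise let every other arm pay $f_t(a)+1/3$. All rewards remain in $[0,1]$.

Each execution in the class is unchanged up to and including the first choice of an arm other than $a$ in round $t$. Agent $c$ is first or second, so her arm has been chosen by then. She receives the highest reward of the round, and at least one agent receives $1/3$ less. The rounds between $L$ and $t$ were not split, so $\Psi^t\ge(j+1)/3$.

Since $t\le M+M^6\le M^8$, this proves (6) for $j+1$. ∎

For regret $(\ln T)^{O(1)}$, Proposition 4 forces $8^J=\Omega(\ln T/\ln\ln T)$. Hence $C=\Omega(\ln\ln T)$.

### 4.4 Depth One

**Proposition 5.** *If $\kappa=1$, every algorithm with cap $C$ has regret at least $\sqrt T/4-C$. Under every arrival function, some algorithm has cap $O(\sqrt{KT})$ and regret $O(K\ln T)$.*

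*Proof.* For the lower bound, let a fair coin decide in each round which of arms $1$ and $2$ pays $1$. All other rewards are $0$. The agent who is always first earns at most $T/2$ in expectation, so the average agent earns at most $T/2+C$. A sum of $T$ independent random signs has expected absolute value at least $\sqrt{T/3}$, by its second and fourth moments. Hence the best arm earns at least $T/2+\sqrt T/4$ in expectation.

For the upper bound, we may assume $\kappa=1$: under any other arrival function, let the agent who happens to be first play the leader's role below, and see the last paragraph. Call the first agent the *leader*. Use one sampler with $\beta=\lambda=1$ and no requests, so that $A=5K\ln T$. The leader pulls $a$. Everyone else pulls $b$ in a comparison and $a$ otherwise.

The others' advantage over the leader is $Z_t=\sum_{\tau\le t}s_\tau$. There is a one-pull algorithm with regret at most $c_0\sqrt{KT}$, for an absolute constant $c_0$ [2]. Once $|Z_t|\ge B:=4c_0\sqrt{KT}$, everyone follows a fresh copy of that algorithm, and $Z_t$ stays fixed. The cap is $B+1$.

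Before the switch, $\mathbb E_t[e^{-s_t}-1]=\mathbb E_t[e^{-y_t}-e^{-x_t}]=0$. So $\mathbb Ee^{-Z_T}=1$, and the negative part of $Z_T$ has mean at most $1$. Therefore
$$B\Pr(\text{switch})\le\mathbb E|Z_T|\le\mathbb EZ_T+2.$$
The average agent is ahead of the leader by $\frac{N-1}N\mathbb EZ_T\ge\frac12\mathbb EZ_T$ in expectation. By Lemma 1, the regret is at most
$$e^2A+\tfrac14\mathbb EZ_T+\tfrac B4\Pr(\text{switch})-\tfrac12\mathbb EZ_T\le e^2A+\tfrac12 .$$

It remains to handle a leader who changes between rounds. The regret calculation is unaffected, but $|Z_t|$ no longer bounds the envy. Let $Z_t^i$ be the sum of the surpluses over the rounds in which agent $i$ was first. Then $R_i^t-R_j^t=Z_t^j-Z_t^i$. Each $e^{-Z_t^i}$ is a martingale, because the order is independent of the sampled arms. We now switch once $\sum_i|Z_t^i|\ge B$, which gives cap $B+1$ and $B\Pr(\text{switch})\le\mathbb EZ_T+2N$. The regret is then at most $e^2A+N/2$, so for $\kappa\ge 2$ the constant hidden in the statement depends on $N$. ∎

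**Remark.** The lower bound of Proposition 5 also applies to anonymous algorithms under any arrival function. Their pulls do not depend on the order, and their cap must hold when a single order repeats in every round. Using identities is therefore necessary in Theorem 1.

## 5 Extension: Many Agents

Algorithm 1 tries at most two arms per round, so its regret bound does not improve with $N$. A larger constant cap lets many agents explore at once and nearly matches Proposition 1(b).

**Theorem 3.** *Under uniform arrival with $N\ge3$, there is an algorithm with cap $11$ and regret*
$$O\Big(\ln K+\frac{K\ln T}N\,\ln(K\ln T)\Big).$$
*The hidden constant is absolute.*

A *batch sampler* of size $m$ draws $a,b_1,\dots,b_m$ independently from its current distribution. It observes $x_t=f_t(a)$. If an independent fair coin shows tails, it also observes every $f_t(b_j)$. Put $v_t=\mathbb E_t(f_t(b_1)-x_t)^2$ and $\gamma=1/600$.

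**Lemma 3.** *For every $m\ge1$ there is a batch sampler such that, for $I$ and $u$ as in Lemma 1,*
$$\mathbb E\sum_{t\in I}\big(f_t(u)-x_t\big)\le\gamma\,\mathbb E\sum_{t\in I}v_t+O\Big(\ln K+\frac{K\ln T}m\Big)\Pr(I\ne\emptyset).$$

The proof is in Appendix A.

*Proof of Theorem 3.* Choose an absolute constant $c\ge1$ such that $cK\ln T$ bounds the coefficient of $\Pr(I\ne\emptyset)$ in Lemma 3 for every $m$, and in Lemma 1 for $\beta=1/12$ and $\lambda=1$. Put $r=\lceil\log_2(2cK\ln T/\gamma)\rceil$ and $\theta=1/4096$.

**Step 1: The algorithm.** Write each agent's total as her team's *virtual total* plus a deviation $e_i$, initially $0$. Let $V=\frac1N\sum_ie_i^2$. We maintain $|e_i|\le5$ and $V<8$. Call an agent *available* if $|e_i|\le4$. More than half of the agents are available.

The *level* of a round is the least $k\ge0$ with $8-V>2^{1-k}$. Level $k$ has its own batch sampler, of size $m_k=\lfloor\theta N2^{-k}/r\rfloor$. If a level with $m_k=0$ is reached, we *fall back*: we run Algorithm 1 on the virtual totals, with a fresh sampler, for all remaining rounds. If $m_0=0$, then $N=O(r)$ and Theorem 1 already gives the result. So assume $m_0\ge1$.

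In a round of level $k$ before the fallback, the first agent pulls $a$, and we toss the sampler's coin.

- On heads, play a round of Algorithm 1 on the virtual totals, with $b=b_1$. The deviations do not change.
- On tails, every virtual total grows by $x_t$, and we set $s_t=0$. The next $m_k$ available agents to arrive, called *explorers*, pull $b_1,\dots,b_{m_k}$. Put $\Delta_j=f_t(b_j)-x_t$. Any other agent $i$ who arrives after the first explorer pulls $b_1$ if $|e_i|\ge1$ and $e_i\Delta_1<0$. We call this a *correction*. All remaining agents pull $a$.

These rules preserve $|e_i|\le5$. By Lemma 2, the virtual totals are within $1$ of each other and are at least $Y^t-1/2$. Thus $\mathcal E^t\le11$ and $R_i^t\ge Y^t-11/2$.

**Step 2: A barrier for the deviations.** Let $H(V)=(4/(8-V))^r$. Consider a round with tails, and take expectations given the past and the coin. Write the change in $V$ caused by the explorers as $(8-V)\zeta$.

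If the $j$-th explorer is agent $i$, she changes $e_i^2$ by $2e_i\Delta_j+\Delta_j^2$. This has mean $v_t$ and absolute value at most $9|\Delta_j|$. Since $rm_k/(N(8-V))\le\theta/2$, we obtain
$$|r\zeta|\le5\theta,\qquad \mathbb E[r\zeta]\le\theta v_t/2,\qquad \mathbb E[(r\zeta)^2]\le25\theta^2v_t.$$
In particular, $V$ stays below $8$. The explorers multiply $H$ by $(1-\zeta)^{-r}$, which lies between $1/2$ and $1+r\zeta+2(r\zeta)^2$. The mean of this factor is at most $1+\theta v_t$.

Each correction lowers $e_i^2$ by at least $|\Delta_1|$, so corrections never increase $H$. Suppose $V\ge4$. Since $e_i^2\le25$, at least $N/8$ agents have $|e_i|\ge1$, and at least $N/16$ of these share a sign.

With probability at least $1/2$, the second agent is available. If, in addition, $\Delta_1$ has the opposite sign, then at least $N/16-m_k-1\ge N/32$ agents are corrected. This lowers $V$ by at least $|\Delta_1|/32$, and multiplies $H$ by at most
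$$(1+|\Delta_1|/256)^{-1}\le1-|\Delta_1|/512.$$
The variable $\Delta_1$ is symmetric and independent of the order, and $\mathbb E|\Delta_1|\ge v_t$. Hence corrections lower the expected barrier by at least
$$\frac{H(V)}2\cdot\frac12\cdot\frac{v_t}{2}\cdot\frac1{512}=\theta v_tH(V).$$

Thus $H$ does not grow in expectation when $V\ge4$. When $V<4$ we have $H(V)\le1$, so it grows by at most $v_t$ in expectation.

Let $Q=\mathbb E\sum_tv_t$, summed over the rounds before the fallback. Initially $H\le1$, and at level $k\ge1$ or higher we have $H\ge2^{kr}$. By optional stopping, the probability of reaching level $k$ or higher is at most $(1+Q)2^{-kr}$.

**Step 3: Regret.** Before the fallback, comparisons occur only on heads. By (1),
$$\mathbb E_t[s_t/2]\ge\frac{v_t}{96e}\ge2\gamma v_t.$$
Apply Lemma 3 at each level and Lemma 1 after the fallback. The additive costs of all levels $k\ge1$, including the fallback, total at most
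$$cK\ln T\,(1+Q)\sum_{k\ge1}2^{-kr}\le\gamma(1+Q).$$
The regret is therefore at most
$$O\Big(\ln K+\frac{K\ln T}{m_0}\Big)+\gamma Q+\gamma(1+Q)-2\gamma Q+\frac{11}2.$$
The terms in $Q$ cancel, and $m_0\ge\theta N/(2r)$. ∎

## 6 Discussion and Future Work

Under reward consistency, the envy needed for logarithmic regret is governed by the agent with the fewest opportunities to arrive late. Bounded envy suffices exactly when every agent sometimes arrives third or later. Nudging that only reweights the possible orders cannot move a system between the three classes. Making a new order possible can.

Several quantitative questions remain. We do not know whether cap $1$ suffices for every arrival function of depth at least three, or whether it allows the dependence on $N$ obtained in Theorem 3. The constant in front of $\ln\ln T$ at depth two is also open.

Our benchmark is the best fixed arm. A Bayesian policy that searches within each round can earn more, and our results do not bound the loss against it. Another direction is to let agents skip rounds, which first requires a notion of envy between agents with different attendance.

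## Appendix A: Omitted Proofs

*Proof of Lemma 1.* Put $q(x)=\beta e^{-\lambda x}$, $q_0=q(1)$ and $\eta=q_0^2/4$. The sampler keeps a vector $G\in\mathbb R^K$, initially $0$. Define
$$\Phi(G)=\min_{c>\max_uG_u}\Big\{c-\frac1\eta\sum_u\ln\big(\eta(c-G_u)\big)\Big\}.$$
At the minimizer, the numbers $p_u=1/(\eta(c-G_u))$ sum to one. The sampler draws its arms from $p$. After a comparison it adds to $G$ the vector
$$g=\frac{x_t-y_t}{2q(x_t)}\Big(\frac{\mathbf 1_a}{p_a}-\frac{\mathbf 1_b}{p_b}\Big),$$
where $\mathbf 1_a$ is the $a$-th unit vector. In other rounds $g=0$. Averaging over $a$, $b$ and the comparison gives $\mathbb E_tg_u=f_t(u)-\mathbb E_tx_t$ for every $u$.

Let $\xi=\eta(x_t-y_t)/(2q(x_t))$, so that $|\xi|\le1/8$. If $a\ne b$, the update multiplies $c-G_a$ by $1-\xi$ and $c-G_b$ by $1+\xi$. If $a=b$, nothing changes. Keeping the same $c$ shows that $\Phi$ grows by at most $-\eta^{-1}\ln(1-\xi^2)\le2\xi^2/\eta$. By (1), its expected growth in the round is at most
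$$\frac{\eta v_t}{2q_0}=\frac{q_0v_t}8\le\frac14\mathbb E_ts_t.$$

Fix an arm $u$, and let $w$ be the distribution $(1-1/T)\mathbf 1_u+\frac1{KT}(1,\dots,1)$. Apply $\ln z\le z-1$ with $z=\eta w_j(c-G_j)$ and sum over $j$. Since $\Phi(0)=K(1-\ln K)/\eta$, we get
$$\langle w,G\rangle\le\Phi(G)-\Phi(0)-\frac1\eta\sum_j\ln(Kw_j)\le\Phi(G)-\Phi(0)+\frac{K\ln T}\eta.$$
If $I=\emptyset$, then $G=0$ and the last term can be dropped.

At the end, $\mathbb E\langle w,G\rangle=\mathbb E\sum_{t\in I}(\langle w,f_t\rangle-x_t)$. Replacing $w$ by $u$ costs at most $\mathbb E|I|/T\le\Pr(I\ne\emptyset)$. The lemma follows because $1+K\ln T/\eta\le Ae^{2\lambda}$. ∎

*Proof of Lemma 3.* Put $\eta=\gamma/4$, and define
$$\psi(p)=\sum_u\Big(p_u\ln p_u-\frac{\ln p_u}m\Big),\qquad \Phi(G)=\max_p\Big\{\langle p,G\rangle-\frac{\psi(p)}\eta\Big\},$$
where $p$ ranges over distributions on the arms. The sampler starts with $G=0$ and draws from the maximizer $p$.

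Independently of $a$, arm $u$ is observed among $b_1,\dots,b_m$ with probability
$$\pi_u=\tfrac12\big(1-(1-p_u)^m\big)\ge\tfrac14\min\{1,mp_u\}.$$
In that case set $g_u=(f_t(u)-x_t)/\pi_u$, and otherwise set $g_u=0$. Add $g$ to $G$. Then $\mathbb E_tg_u=f_t(u)-\mathbb E_tx_t$, so $\mathbb E_t\langle p,g\rangle=0$.

Let $B_\psi$ be the Bregman divergence of $\psi$. Since $p$ is interior,
$$\Phi(G+g)-\Phi(G)=\langle p,g\rangle+\max_{p'}\Big\{\langle p'-p,g\rangle-\frac{B_\psi(p',p)}\eta\Big\}.$$
Drop the constraint $\sum_up'_u=1$ and bound each coordinate separately.

- If $mp_u\ge1$, keep only the entropy part of the divergence. Since $|\eta g_u|\le1$, the coordinate contributes at most $\frac{p_u}\eta(e^{\eta g_u}-1-\eta g_u)\le\eta p_ug_u^2$.
- If $mp_u<1$, keep only the logarithmic part. With $z=\eta mp_ug_u$ we have $|z|\le1/2$, and the coordinate contributes at most $\frac{-z-\ln(1-z)}{\eta m}\le\eta mp_u^2g_u^2$.

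In both cases the expected contribution is at most $4\eta p_u\mathbb E_t(f_t(u)-x_t)^2$. Summing over $u$ shows that $\Phi$ grows by at most $\gamma v_t$ in expectation.

For $w$ as in the previous proof, the definition of $\Phi$ gives
$$\langle w,G\rangle\le\Phi(G)-\Phi(0)+\frac1\eta\Big(\ln K+\frac{K\ln T}m\Big).$$
Again the last term can be dropped if $I=\emptyset$. Taking expectations and replacing $w$ by $u$ as before completes the proof. ∎
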